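# Minimax rates for the dispersion coefficient in a partially linear location-dispersion model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Root-$n$ theory for the parametric part of a dispersion function usually assumes that the nonparametric parts of both location and dispersion can be estimated faster than $n^{-1/4}$. We study what is possible without this assumption, when the mean and the log-variance are partially linear with Hölder components of orders $a$ and $b$ in $d$ variables. The linear covariates are bounded and may be continuous, and the errors have bounded conditional fourth moments. Our lower bounds hold for all $a,b>0$, already with Gaussian errors. The matching upper bounds assume known smoothness, and either $\max(a,b)\le1$ or $d\le2$.

For an unknown design density that is bounded above and below, we find the minimax rate up to a logarithmic factor. It has five regimes. In two of them the nuisance functions interact, and the rate is polynomially slower than either function causes alone. These two rates are attained with triples and quadruples of observations. For a known product design with continuous covariates, we find the exact order of the risk. If $a<d/4$, it is the geometric mean of $n^{-1/2}$ and $n^{-4a/(4a+d)}$, although each fixed coefficient can be estimated at rate $n^{-1/2}$.

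**Key words:** Dispersion function; Heteroscedasticity; Minimax lower bound; Partially linear model; Random design.

## 1 Introduction

The effect of a covariate on the spread of a response often has to be estimated while other covariates act on both its level and its spread. Van Keilegom and Wang (2008) developed a general semiparametric theory for this problem. One of their main examples, which also underlies their simulations and data analysis, is

$$Y=\alpha^TS+r(Z)+\exp\{\beta^TS+g(Z)\}\,\varepsilon, \tag{1.1}$$

where $r$ and $g$ are unknown functions. They obtained a root-$n$ consistent, asymptotically normal estimator of $\beta$. Their conditions (A1) and (B1) require both functions to be estimated at rate $o_P(n^{-1/4})$. Over Hölder classes of orders $a$ and $b$ on $[0,1]^d$, this calls for $a,b>d/2$. We ask how far these requirements can be lowered by any estimator, and which rate replaces $n^{-1/2}$ beyond that point.

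Much is known about the effect of a rough mean on variance estimation. Hall and Carroll (1989) and Wang et al. (2008) considered fixed designs. For a constant variance, a random design and $a\le1$, the rate is $n^{-1/2}\vee n^{-4a/(4a+d)}$. Robins et al. (2008) attained it with close pairs of observations, and lower bounds were given by Shen et al. (2020) and Aronow and Lopatto (2026). The last paper also identifies the exponent for $a>1$; see Dobriban et al. (2026) for a related estimator. A second familiar rate is $n^{-2b/(2b+d)}$. It arises in the theory of Robins et al. (2008, 2009) when a nuisance function of order $b$ is paired with one that has no smoothness.

In (1.1) both functions must be removed at once. One might expect the slower of the two familiar rates to result. We show that this is false. Put $u=d/(2a)$, $v=d/b$ and

$$\kappa=\min\Big\{\frac12,\ \frac2{2+u},\ \frac2{2+v},\ \max\Big(\frac3{2+2u},\frac4{2+2u+v}\Big)\Big\}. \tag{1.2}$$

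Suppose that $\max(a,b)\le1$ or $d\le2$, and that the design density is unknown but bounded above and below. Then the minimax rate for $\beta$ is $n^{-\kappa}$, up to a logarithmic factor. The second and third terms of (1.2) are the familiar exponents. The fourth is strictly smaller than both in regimes 3 and 4 of Table 1.

*Table 1: The exponent for an unknown design density.*

| Regime | Condition | $\kappa$ |
|---|---|---|
| 1 | $u\le2,\ v\le2$ | $1/2$ |
| 2 | $u>2,\ v\le2$ | $2/(2+u)$ |
| 3 | $u>2,\ 2<v<(2+2u)/3$ | $4/(2+2u+v)$ |
| 4 | $u>2,\ (2+2u)/3\le v<(4u-2)/3$ | $3/(2+2u)$ |
| 5 | $v>2,\ v\ge(4u-2)/3$ | $2/(2+v)$ |

The answer changes when $Z$ is uniform and independent of $S$, and $S$ has a known density that is bounded below on some ball. The smoothness of $g$ is then irrelevant. For $a\le1$ and $a<d/4$ the minimax rate is $n^{-1/4-1/(2+u)}$, and the hardest coefficients are small but nonzero. To our knowledge this rate and those of regimes 3 and 4 are new.

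Section 2 gives the model and the estimators. Section 3 states the results, Section 4 illustrates them, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Estimation of the dispersion coefficient

### 2.1 Partially linear location-dispersion model

We observe $n$ independent copies of $(X,Y)$ from (1.1), where $X=(S,Z)\in[-1,1]^\ell\times[0,1]^d$, $E(\varepsilon|X)=0$ and $E(\varepsilon^2|X)=1$. Fix a known probability measure $\mu$ on $[-1,1]^\ell$ with nonsingular covariance matrix. The design density $p$ is the density of $X$ with respect to the product of $\mu$ and Lebesgue measure.

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm on $\mathbb R^d$. The vectors $\alpha$ and $\beta$ lie in the ball $\Theta=\{t:\|t\|\le L\}$, where $L\ge3$.

### 2.2 A motivating example

Suppose that $\alpha=0$ and that $r$ and $g$ are constant on a small region. Three observations in this region give

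$$E\{(Y_1-Y_2)(Y_1-Y_3)\mid X_1,X_2,X_3\}=e^{2\beta^TS_1+2g},$$

as in Grubbs (1948). Exchanging observations 1 and 2 and taking a ratio removes $g$. If $r$ is not constant, it causes a bias of order $|Z_1-Z_2|^a|Z_1-Z_3|^a$.

Alternatively, each close pair gives a variance estimate $(Y_1-Y_2)^2$, and two such pairs can be compared. This takes four observations, but the two pairs need only be close enough for $g$ to be nearly constant. We will see that the better of these two devices has the optimal exponent.

### 2.3 Estimation with an unknown design density

Here and in Section 2.4, a smoothness index larger than one is replaced by one. For $d\le2$ this does not change $\kappa$.

Choose affinely independent points $s_0,\dots,s_\ell$ in the support of $\mu$, and $c_1>0$ such that $\max_\nu|t^T(s_\nu-s_0)|\ge c_1\|t\|$ for all $t$. Let $O_\nu$ be the ball of radius $c_1/4$ around $s_\nu$. Then for every $t$ there are $\nu\in\{1,\dots,\ell\}$ and a choice of sign such that

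$$\pm\,t^T(s-s')\ge c_1\|t\|/2\quad\text{for all }s\in O_\nu,\ s'\in O_0. \tag{2.1}$$

For each $\nu\ge1$ we define admissible tuples of distinct observations, numbered $1,2,\dots$ within the tuple. Using the covariates only, select a maximal family of disjoint admissible tuples, and let $\mathrm{ave}_\nu$ denote the average over it. An estimator is set to zero if one of its families is empty.

The first half of the sample is used to estimate $\alpha$ by differencing, as in Yatchew (1997). Let $\delta_n=n^{-1/2}\vee n^{-1/(1+u)}$. A pair is admissible if $S_1\in O_\nu$, $S_2\in O_0$ and $|Z_1-Z_2|\le(n\delta_n)^{-2/d}$. Define

$$\hat\alpha=\mathop{\rm argmin}_{t\in\Theta}\ \max_\nu\big|\mathrm{ave}_\nu\{Y_1-Y_2-t^T(S_1-S_2)\}\big|.$$

In the second half put $\tilde Y_i=Y_i-\hat\alpha^TS_i$. Let $\rho_n=(n^3\log n)^{-1/(2+2u)}$ in regime 4, and $\rho_n=n^{-\kappa}$ otherwise.

*Regimes 1, 4 and 5.* A triple is admissible if $S_1\in O_\nu$, $S_2\in O_0$ and

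$$|Z_1-Z_2|\le\rho_n^{1/b},\qquad |Z_1-Z_2|\le|Z_1-Z_3|\le n^{-1/d},\qquad |Z_1-Z_2|\,|Z_1-Z_3|\le\rho_n^{1/a}.$$

Put $A=(\tilde Y_1-\tilde Y_2)(\tilde Y_1-\tilde Y_3)$ and $G(t)=e^{2t^TS_1}$. Define $A'$ and $G'$ by exchanging 1 and 2.

*Regimes 2 and 3.* Let $\bar v=\max(v,2)$. A quadruple is admissible if $S_1,S_2\in O_\nu$, $S_3,S_4\in O_0$ and

$$|Z_1-Z_2|\vee|Z_3-Z_4|\le\rho_n^{u/d},\qquad |Z_1-Z_3|\le\rho_n^{\bar v/d}.$$

Put $A=(\tilde Y_1-\tilde Y_2)^2$ and $G(t)=e^{2t^TS_1}+e^{2t^TS_2}$. Define $A'$ and $G'$ in the same way from observations 3 and 4.

In both cases,

$$\hat\beta=\mathop{\rm argmin}_{t\in\Theta}\ \max_\nu|\Psi_\nu(t)|,\qquad \Psi_\nu(t)=\mathrm{ave}_\nu\{A/G(t)-A'/G'(t)\}. \tag{2.2}$$

### 2.4 Estimation with a known product design

Now let $p\equiv1$, and put $\eta_n=n^{-1/2}\vee n^{-2/(2+u)}$. Let $\hat\alpha$ be the projection on $\Theta$ of $\mathrm{Var}(S)^{-1}n^{-1}\sum_i(S_i-ES)Y_i$, and again put $\tilde Y_i=Y_i-\hat\alpha^TS_i$. With $\xi=\int e^{2g}$,

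$$E\{(Y-\alpha^TS)^2\mid S=s\}=\int r^2+\xi e^{2\beta^Ts}. \tag{2.3}$$

Let $w(s)$ be the vector $s-ES$. If $\mu$ has a Lebesgue density $f_\mu$ that is bounded away from zero on a ball, take a smooth density $\varphi$ supported inside that ball, and append to $w$ the entries of $-\nabla\varphi/f_\mu$ and $\nabla^2\varphi/f_\mu$. Since $Ew(S)=0$, the statistic $\hat T=n^{-1}\sum_iw(S_i)\tilde Y_i^2$ estimates $T(\xi,\beta)=\xi E\{w(S)e^{2\beta^TS}\}$.

Next, divide $[0,1]^d$ into $N\asymp(n\eta_n)^2$ equal cubes. The average variance $\bar\sigma^2(\xi,\beta)=\xi Ee^{2\beta^TS}$ is estimated by

$$\hat\sigma^2=\frac{N}{n(n-1)}\sum_{i<j}I\{Z_i,Z_j\text{ lie in the same cube}\}(\tilde Y_i-\tilde Y_j)^2.$$

Let $(\tilde\xi,\tilde\beta)$ minimize, over $[e^{-2L},e^{2L}]\times\Theta$, the criterion

$$n^{1/2}\|\hat T-T(\xi,\beta)\|+\eta_n^{-1}|\hat\sigma^2-\bar\sigma^2(\xi,\beta)|. \tag{2.4}$$

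## 3 Asymptotic results

### 3.1 Notations and assumptions

Let $\|\cdot\|_s$ be the usual Hölder norm on $[0,1]^d$, based on derivatives of order strictly less than $s$. The class $\mathcal P$ consists of the laws in Section 2.1 that satisfy the following conditions.

**(C1)** $\|r\|_a\le L$ and $\|g\|_b\le L$.

**(C2)** $E(\varepsilon^4|X)\le L$.

**(C3)** $L^{-1}\le p\le L$.

Let $\mathcal P_0$ be the subclass with $p\equiv1$. For any class $\mathcal Q$, write

$$\mathcal R_n(\mathcal Q)=\inf_{\check\beta}\sup_{\mathcal Q}E\|\check\beta-\beta\|,$$

where the infimum is over all estimators. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $a,b,d,\ell,L$ and $\mu$. All statements are for sufficiently large $n$.

### 3.2 Asymptotic results with an unknown design density

**Theorem 3.1** *For all $a,b>0$ and $d\ge1$,*

$$\mathcal R_n(\mathcal P)\ge c\,n^{-\kappa}(\log n)^{-19}.$$

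*The bound also holds for the subclass in which $\alpha=0$, $\varepsilon$ is standard normal and independent of $X$, and $\sup|p-1|\le1/\log n$.*

**Theorem 3.2** *Assume that $\max(a,b)\le1$ or $d\le2$. Then the estimator (2.2) satisfies*

$$\sup_{\mathcal P}E\|\hat\beta-\beta\|\le C\rho_n\le Cn^{-\kappa}.$$

*In this range, therefore, $\kappa$ is the minimax exponent, and $\mathcal R_n(\mathcal P)=O(n^{-1/2})$ if and only if $a\ge d/4$ and $b\ge d/2$.*

**Remark 3.1.** The power 19 has not been optimized. Some logarithmic factor is necessary in Theorem 3.1, because $\rho_n=n^{-\kappa}(\log n)^{-1/(2+2u)}$ in regime 4.

**Remark 3.2.** The proof of Theorem 3.1 uses priors in which the design density depends on the other nuisance functions, an idea found in Robins et al. (2009). Aronow and Lopatto (2026) used such priors for variance estimation. They also joined local perturbations by weights whose squares sum to one, and reweighted the prior to cancel the total mass of the density. We use both devices. Their lower bound has three-point errors whose law depends on the covariate.

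Two further ingredients are needed here. One is a way to shift the posterior of the nuisance parameters by prescribed functions of the design, which reduces the problem to a comparison of Gaussian covariance matrices. The other is a multiscale construction in which $r$ and $g$ together cancel the information in close pairs.

### 3.3 Asymptotic results with a known product design

Let $\mathcal P_0(M)$ be the part of $\mathcal P_0$ where $M\le\|\beta\|\le2M$.

**Theorem 3.3** *Let $a\le1$ and $b>0$.*

*(i) Suppose that $\mu$ has a Lebesgue density that is bounded away from zero on some ball. Then, uniformly in $n^{-1/2}\le M\le1$,*

$$\mathcal R_n(\mathcal P_0(M))\asymp n^{-1/2}+\min\{M\eta_n,\ n^{-1/2}/M\}.$$

*Moreover, $\mathcal R_n(\mathcal P_0)\asymp n^{-1/4}\eta_n^{1/2}$.*

*(ii) Suppose that one coordinate of $S$ takes exactly two values. Then $\mathcal R_n(\mathcal P_0)\asymp\eta_n$.*

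*The estimator $\tilde\beta$ attains all these rates, even if $g$ is only measurable and bounded by $L$. In case (i) it has rate $n^{-1/2}$ at every fixed $\beta$, including $\beta=0$. The lower bounds hold with standard normal errors independent of $X$.*

## 4 Examples

### 4.1 Partially linear mean regression model

Take $d=1$, as in Van Keilegom and Wang (2008). Under (C3), the requirement $a>1/2$ can be lowered to $a\ge1/4$ and no further. The requirement $b>1/2$ can be improved only by including its endpoint.

To see the interaction, let $a=1/10$. Then

$$\kappa=\begin{cases}2/7,& b\ge1/2,\\ 4b/(12b+1),&1/4<b<1/2,\\ 1/4,&1/6<b\le1/4,\\ 2b/(2b+1),& b\le1/6.\end{cases}$$

As $b$ grows, additional smoothness of $g$ first helps, then has no effect on the exponent, and then helps again.

If $S$ and $Z$ are known to be independent and uniform, the exponent is $11/28$ for every $b$. By Theorem 3.1, an unknown perturbation of this design of relative size $1/\log n$ lowers the exponent to $\kappa$.

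### 4.2 Partially linear median regression model

Van Keilegom and Wang (2008) also identify (1.1) by $\mathrm{med}(\varepsilon|X)=0$, together with either $\mathrm{med}(|\varepsilon|\mid X)=1$ or $E(|\varepsilon|\mid X)=1$. For Gaussian errors, changing to one of these normalizations adds to $g$ a constant of modulus less than $1/2$, and leaves $\beta$ unchanged. Our lower bounds use only functions with $\|g\|_b=o(1)$. They therefore hold in both median models as well.

## 5 Discussion

Several questions are not settled here. The exact logarithmic factor for an unknown design is open. For $d\ge3$ and $\max(a,b)>1$, Theorem 3.1 holds, but we do not claim that it is sharp. We have not treated the intermediate case in which only the law of $Z$ is known.

Our estimators use the values of $a$ and $b$, and they rely on the conditional mean and variance restrictions. We have no matching upper bounds under median restrictions alone.

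## Appendix: Proofs

Dyadic cubes are half-open, and two cubes *touch* if their closures meet. For a cube $Q$, let $kQ$ be the concentric cube with $k$ times its side. By rescaling one fixed smooth function, choose $0\le\phi_Q\le1$ equal to one on $Q$ and to zero outside the interior of $3Q$. For dyadic $Q$ put

$$\psi_Q=\phi_Q\Big/\sum_{Q'}\phi_{Q'},\qquad \chi_Q=\phi_Q\Big/\Big(\sum_{Q'}\phi_{Q'}^2\Big)^{1/2},$$

where the sums are over all dyadic cubes with the same side. A sum of such bumps at scale $t\le1$, with bounded overlap and coefficients bounded by $A$, has $\|\cdot\|_s$-norm at most $CAt^{-s}$. This remains true after multiplication by bumps at a larger scale.

If $\Sigma$ and $\Sigma'$ have all eigenvalues at least $c_0$, then

$$\mathrm{TV}\{N(0,\Sigma),N(0,\Sigma')\}\le\|\Sigma'-\Sigma\|_F/(2c_0), \tag{A.1}$$

where $\|\cdot\|_F$ is the Frobenius norm. Indeed, the two Kullback–Leibler divergences sum to $\frac12\mathrm{tr}\{\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\}$, and Pinsker's inequality applies.

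We use Le Cam's method in the following form. Suppose that two priors each give a class probability $1-o(1)$ and fix values of $\beta$ at distance $\epsilon$. If the resulting laws of the sample are within total variation $1/2$, then the minimax risk over the class is at least $c\epsilon$.

### Proof of Theorem 3.1

It suffices to prove the bound with $\kappa$ replaced by each of the four terms in (1.2). The term $1/2$ follows from (A.1) with $p\equiv1$ and $r=g=0$, and it covers any term that is at least $1/2$. Steps 1–6 treat the fourth term, for which we may thus assume $u>2$. Step 7 treats the other two.

Put $v_*=\min\{v,(2+2u)/3\}<u$. The fourth term equals $4/(2+2u+v_*)$, so let $\rho=n^{-4/(2+2u+v_*)}$. Choose powers of two $h<H$ with $h^d\asymp\rho^u$ and $H^d\asymp\rho^{v_*}$. Then

$$h^{2a}\asymp\rho\le CH^b,\qquad nH^d\ge c,\qquad n^3h^{2d}\le C\rho^{-2},\qquad n^4h^{2d}H^d\le C\rho^{-2}. \tag{A.2}$$

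Write $H=2^Jh$, so that $J\le C\log n$. For $0\le j\le J$ put $t_j=2^{-j}h$ and $T_j=2^jh$. Set

$$K=\lceil\log^2n\rceil,\quad\lambda=(\log n)^{-3},\quad\gamma=(\log n)^{-5},\quad\Lambda=\lambda^2h^{2a},\quad\theta=\Lambda(\log n)^{-13}.$$

We compare $\beta=0$ with $\beta=(\theta/4,0,\dots,0)^T$. Note that $\theta\asymp\rho(\log n)^{-19}$. For the second value, $e^{2\beta^TS}=1+\theta m(S)$ with $|m|\le1$. Write $m_i=m(S_i)$ and $D=(X_1,\dots,X_n)$.

**Step 1: the functions $r$ and $g$.** Call two points *adjacent* if the dyadic cubes of side $h$ containing them touch or coincide. A *link* of level $j\in\{1,\dots,J\}$ is a pair $P=(Q,Q')$ of dyadic cubes of side $t_j$ that do not touch, but whose parents do. Each unordered pair is listed once. A link *joins* two points if one lies in $Q$ and the other in $Q'$. Points joined by a link are adjacent. Adjacent points at distance greater than $2t_J$ are joined by exactly one link, namely at the first level at which their cubes do not touch.

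Let $B$ range over the dyadic cubes of side $H$ for which $3B$ meets $[0,1]^d$. The following construction is made separately for each $B$, which we mostly omit from the notation. There are three types of components $k$, each with two functions $e_k$ and $f_k$.

* Type I, one for each dyadic $Q\subset5B$ of side $h$: $e_k=f_k=\phi_Q$.
* Type II, one for each such $Q$: $e_k=\psi_Q$ and $f_k=\phi_{5Q}$.
* Type III, one for each link $(Q,Q')$ contained in $3B$: $e_k=\phi_Q-\phi_{Q'}$ and $f_k=\phi_{3\hat Q}$. Here $\hat Q\supset Q$ is the dyadic cube of side $T_j$, and $j$ is the level of the link.

For type III, $e_k$ equals $1$ on $Q$, equals $-1$ on $Q'$, and vanishes outside $9Q$. Also $9Q\subset3\hat Q$, because $T_j\ge4t_j$.

We divide the components into groups. Each component of type I or II forms its own group, of level 0. Two links of level $j$ are in the same group if they have the same $\hat Q$ and differ by a translation in $9t_j\mathbb Z^d$. Within a group $\mathcal G$, the function $f_k=f_{\mathcal G}$ is common and the cubes $9Q$ are disjoint. The number of groups for each $j$ and $\hat Q$ is bounded.

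Introduce real parameters $x_0$ and $x_k$, and let $[x]$ denote truncation of $x$ to $[-1/4,1/4]$. Put

$$V=e^{\Lambda[x_0]},\qquad \tau_k=[x_k]-\frac{V-1}{2\Lambda}I\{k\text{ is of type II}\},$$

so that $|\tau_k|\le1/2$. With independent standard normal variables $\zeta_{\mathcal G},\zeta_k$, and with $j$ the level of $\mathcal G$, define

$$r_B=\lambda\sum_{\mathcal G}\Big[T_j^a\zeta_{\mathcal G}f_{\mathcal G}+t_j^a\sum_{k\in\mathcal G}\big\{\tau_k\zeta_{\mathcal G}+(1-\tau_k^2)^{1/2}\zeta_k\big\}e_k\Big].$$

Finally, set

$$r=\sum_B\chi_Br_B,\qquad e^{2g}=\sum_B\chi_B^2V_B.$$

The total number of components is polynomial in $n$. Hence, with probability tending to one, all the normal variables are bounded by $\log n$. On this event, whatever the values of the parameters $x$,

$$\|r\|_a\le C\lambda J\log n=o(1),\qquad\|g\|_b\le C\Lambda H^{-b}=o(1).$$

Let $e\odot f$ be the matrix with entries $\{e(Z_i)f(Z_{i'})+f(Z_i)e(Z_{i'})\}/2$, and put $\mathsf E=\sum_{k\text{ of type II}}e_k\odot f_k$. For points in $3B$ we have $\mathsf E_{ii'}=1$ if $i=i'$ or if the two points are adjacent. This holds because $\psi_Q(Z_i)\ne0$ then implies $Z_{i'}\in5Q$, and $\sum_Q\psi_Q=1$ on $3B$.

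Given $D$ and $x$, the response vector is centered Gaussian, and its covariance matrix has all eigenvalues at least $1/2$. The entries of this matrix are $\sum_B\chi_B(Z_i)\chi_B(Z_{i'})\Sigma^B_{ii'}$. If no parameter is truncated,

$$\Sigma^B(\theta,x)=V\,\mathrm{diag}(1+\theta m_i)-(V-1)\mathsf E+2\Lambda\sum_kx_k\,e_k\odot f_k+R(x)+\Gamma. \tag{A.3}$$

Here $\theta$ is replaced by zero when $\beta=0$, the matrix $\Gamma$ does not depend on $(\theta,x)$, and

$$R(x)_{ii'}=\lambda^2\sum_{\mathcal G}t_j^{2a}\sum_{k\ne k'\in\mathcal G}x_kx_{k'}e_k(Z_i)e_{k'}(Z_{i'}).$$

We have used $t_jT_j=h^2$. Only points in $3B$ matter in (A.3).

**Step 2: signals.** For numbers in $(-1,1)$ write $\bigoplus_iy_i=\tanh\sum_i\operatorname{artanh}y_i$. Call a function $y(D)\in(-1,1)$ a *signal* if there are a random sign $\omega$ and a random positive function $U$ such that, for every fixed $D$,

$$E\Big\{\omega\prod_iU(X_i)\Big\}=y(D)\,E\Big\{\prod_iU(X_i)\Big\}. \tag{A.4}$$

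We need three rules.

(a) If $|f|\le1$, then $y[f]=\bigoplus_i\gamma f(X_i)$ is a signal. Take a fair sign $\omega$ and $U=1+\gamma\omega f$.

(b) A product of two signals is a signal. Take independent representations, and multiply both the signs and the functions.

(c) If $y_1$ and $y_2$ are signals, so is $y_1\oplus y_2$. Take independent representations, condition on $\omega_1=\omega_2$, and use this common sign with $U=U_1U_2$. After weighting by $\prod_iU(X_i)$, the two values of the sign have probabilities proportional to $(1\pm y_1)(1\pm y_2)$. Its mean is therefore $(y_1+y_2)/(1+y_1y_2)=y_1\oplus y_2$.

For a signal built by these rules, $U$ is a product of factors $1\pm\gamma f$, one for each use of (a).

**Step 3: weights.** Fix $B$, and let $1_Q$ denote the indicator of $\{Z\in Q\cap3B\}$. Thus all points outside $3B$ are ignored. For a link $P=(Q,Q')$ and a cube $F$, put

$$y_P=y[m1_Q]\,y[1_{Q'}],\qquad y_P'=y[1_Q]\,y[m1_{Q'}],\qquad \bar w(F)=\frac1{2\gamma^2}\Big(\bigoplus_{P\subset F}y_P+\bigoplus_{P\subset F}y_P'\Big).$$

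Let $w_0=\bar w(3B)$ and $\gamma_2=\gamma\oplus\gamma$. Define

$$w_k=\begin{cases}\dfrac{y[m1_Q]}{\gamma}\cdot\dfrac{\gamma_2-y[1_{3Q}]}{\gamma_2-\gamma}&\text{for type I},\\[2mm] \bar w(5Q)&\text{for type II},\\[1mm] (y_P-y_P')/(2\gamma^2)&\text{for type III}.\end{cases}$$

These definitions give the following properties.

**(W1)** A type I weight is zero if $Q$ is empty or if $3Q$ contains exactly two points. It equals $m_i$ if $Z_i\in Q$ is the only point in $3Q$.

**(W2)** We have $\bar w(F)=0$ if no link in $F$ joins two points. If the links in $F$ join exactly one pair $\{i,i'\}$, then $\bar w(F)=(m_i+m_{i'})/2$.

**(W3)** A type III weight is zero unless both cubes are occupied. It equals $(m_i-m_{i'})/2$ if $Z_i\in Q$ and $Z_{i'}\in Q'$ are their only points.

Each weight is a polynomial in two signals. As a polynomial in two complex variables, it is bounded by $C\gamma^{-2}$ on $\{|z_1|,|z_2|\le3\}$.

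**Step 4: the two priors.** For every $B$ and every weight, take $K$ representations $(\omega,U)$ of each of its two signals, all independent. Let $U^*$ be the product of all the functions $U$. At any covariate value, at most $CJK$ of the factors $1\pm\gamma f$ differ from one. Indeed, the value lies in at most $3^d$ cubes $3B$ and in $O(J)$ links, and each link enters a bounded number of weights. Hence $|\log U^*|\le CJK\gamma=O((\log n)^{-2})$.

Reweight the joint law of all the representations by a factor proportional to $(\int U^*)^n$, and set $p=U^*/\int U^*$. The integrals are with respect to the product of $\mu$ and Lebesgue measure on $[0,1]^d$. Then $\sup|p-1|\le1/\log n$. Both priors use this law of $p$, so $D$ has the same law under both.

The reweighting cancels the denominator of $\prod_ip(X_i)$. Consequently, given $D$, the representations are independent, and by (A.4) each sign has its signal as its mean.

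Under the first prior, $\beta=0$ and all parameters $x$ are independent of each other and of $p$, with density $q(x)\propto1/\cosh(Kx)$. Under the second prior we want the parameters, given $D$, to have nearly the law of $x'$, where

$$x_0'=x_0-\Lambda^{-1}\log(1+\theta w_0),\qquad x_k'=x_k-\frac{\theta V'w_k}{2\Lambda},\qquad V'=e^{\Lambda[x_0']}. \tag{A.5}$$

Consider one shift in (A.5) as a function $\delta(z_1,z_2)$ of its two signals. For $k\ne0$, hold $x_0'$ fixed. On $\{|z_1|,|z_2|\le3\}$ this function is analytic, and $K|\delta|\le CK\theta/(\Lambda\gamma^2)=O(1/\log n)$. Since

$$q(x+\delta)/q(x)=\{\cosh(K\delta)+\tanh(Kx)\sinh(K\delta)\}^{-1},$$

Cauchy's estimates give, uniformly in real $x$,

$$\frac{q\{x+\delta(z_1,z_2)\}}{q(x)}=1+\sum_{\nu,\nu'\ge0}c_{\nu\nu'}(x)z_1^\nu z_2^{\nu'},\qquad|c_{\nu\nu'}(x)|\le\tfrac14\,3^{-\nu-\nu'}.$$

The coefficients are real. They satisfy $\int c_{\nu\nu'}q=0$, because real shifts preserve the integral of $q$.

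Let $\omega_1,\dots,\omega_K$ and $\omega_1',\dots,\omega_K'$ be the signs reserved for this weight. Under the second prior, given all the representations, draw the parameter from

$$q(x)\Big\{1+\sum_{0\le\nu,\nu'\le K}c_{\nu\nu'}(x)\,\omega_1\cdots\omega_\nu\,\omega_1'\cdots\omega_{\nu'}'\Big\}. \tag{A.6}$$

The parameters with index 0 are drawn first, and the others are then drawn conditionally independently. The sum in (A.6) has modulus at most $9/16$, so (A.6) is a probability density. It does not involve $D$, and so it defines a valid prior.

Different parameters use different signs. Averaging the product of the densities (A.6) given $D$ therefore replaces every sign by its signal. Each resulting factor is within $L_1$-distance $C3^{-K}$ of the shifted density in (A.5), and there are polynomially many factors. Thus, uniformly in $D$, the conditional law of the parameters is within total variation $o(1)$ of the law of $x'$.

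We may therefore compare the two experiments through the coupling (A.5). The shifts are $o(1)$, and $q$ puts mass at most $Ce^{-K/8}$ outside $[-1/8,1/8]$. So, with probability tending to one, no coordinate of $x$ or $x'$ is truncated. On this event $V=V'(1+\theta w_0)$, and (A.3) gives

$$\Sigma^B(\theta,x')-\Sigma^B(0,x)=\theta V'\mathsf A+R(x')-R(x), \tag{A.7}$$

where

$$\mathsf A=\mathrm{diag}(m_i)-w_0(I-\mathsf E)-\sum_kw_k\,e_k\odot f_k.$$

**Step 5: cancellation.** Call a tuple of distinct observations *exceptional* if, after numbering its members, it is one of the following:

* a pair with $|Z_1-Z_2|\le2t_J$;
* a triple with $|Z_1-Z_2|\le20t_j$ and $|Z_1-Z_3|\le20T_j$ for some $0\le j\le J$;
* a quadruple with $|Z_1-Z_2|\vee|Z_3-Z_4|\le20h$ and $|Z_1-Z_3|\le3H$.

Fix $i,i'$, possibly equal, with $Z_i,Z_{i'}\in3B$. Suppose that $\{i,i'\}$ is contained in no exceptional tuple. We show that entry $(i,i')$ of (A.7) is zero. As before, only points in $3B$ are considered.

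*The term $R$.* Suppose that this entry of $R(x')-R(x)$ is nonzero. After possibly exchanging $i$ and $i'$, there is then a link $(Q,Q')$ with nonzero weight such that $Z_i\in9Q$ and $Z_{i'}\in3\hat Q\setminus9Q$. By (W3), the set $Q\cup Q'\subset9Q$ contains a point $l\ne i$. Then $(i,l,i')$ is an exceptional triple, a contradiction.

*Type III terms.* Suppose that a link $(Q,Q')$ contributes to $\mathsf A_{ii'}$. Both its cubes are occupied, and we may assume that $Z_i\in9Q$ and $Z_{i'}\in9\hat Q$. If $i$, $i'$ and the points of $Q\cup Q'$ comprised three or more observations, three of them including $i$ and $i'$ would form an exceptional triple. So the link joins exactly one pair, and this pair contains $i$ and $i'$. On this pair, $e_k\odot f_k=\mathrm{diag}(1,-1)$. Hence type III terms contribute nothing when $i\ne i'$. When $i=i'$, only a link joining $i$ to another point can contribute.

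There remain three cases.

*Case 1: $|Z_i-Z_{i'}|>15h$.* The functions of types I and II vanish outside $15Q$. These terms and $\mathsf E_{ii'}$ are therefore zero, and so $\mathsf A_{ii'}=0$.

*Case 2: $i\ne i'$ and $|Z_i-Z_{i'}|\le15h$.* No third point lies within $20h$ of $Z_i$. No other pair of points in $3B$ is adjacent, since such a pair would give an exceptional triple or quadruple. A type I term requires both points to lie in $3Q$, and then its weight is zero by (W1).

If $i$ and $i'$ are not adjacent, $w_0$ and all type II weights vanish by (W2). If they are adjacent, exactly one link joins them, and $w_0=\bar m$, where $\bar m=(m_i+m_{i'})/2$. This link lies in $5Q$ whenever $\psi_Q$ is nonzero at either point, so every relevant type II weight also equals $\bar m$. Since $\mathsf E_{ii'}=1$, we obtain $\mathsf A_{ii'}=\bar m-\bar m=0$.

*Case 3: $i=i'$.* At most one other point lies within $20h$ of $Z_i$, and $(I-\mathsf E)_{ii}=0$. Terms of types I and II require $Z_i\in3Q$.

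If no point is adjacent to $i$, the only contribution comes from the type I component with $Z_i\in Q$, and it equals $m_i$. If a point $l$ is adjacent to $i$, exactly one link joins them. Each relevant cube $Q$ of side $h$ is then either empty or has both points in $3Q$, so type I contributes zero. Type II contributes $(m_i+m_l)/2$, and type III contributes $(m_i-m_l)/2$. In both situations $\mathsf A_{ii}=m_i-m_i=0$.

**Step 6: conclusion for the fourth term.** Since $p\le2$, the expected number of exceptional tuples is at most

$$C\Big\{n^2t_J^d+\sum_{j=0}^Jn^3(t_jT_j)^d+n^4h^{2d}H^d\Big\}\le CJ\rho^{-2}.$$

Here we used (A.2) and $t_J^d=h^{2d}/H^d\le Cnh^{2d}$. Each tuple accounts for at most 16 matrix entries.

At each level only a bounded number of the functions $e_k$ are nonzero at a given point. By (A.3), every entry of the difference between the two full covariance matrices is therefore at most $CJ\Lambda$ in modulus. On the event of no truncation, the expected squared Frobenius norm of this difference is thus at most

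$$CJ^3\Lambda^2\rho^{-2}\le CJ^3\lambda^4=o(1).$$

By (A.1) and convexity of total variation, the two laws of the sample are at distance $o(1)$. Le Cam's method gives the lower bound $c\theta$.

**Step 7: the second and third terms.** Let $\rho=n^{-2/(2+u)}$ and $h^d\asymp\rho^u$. Repeat the construction with $H=1$, with type I components only, and with $V=1$ and $w_0=0$. By (W1), entry $(i,i')$ of (A.7) vanishes unless $\{i,i'\}$ is contained in a pair at distance at most $3h$. The expected number of such pairs is at most $Cn^2h^d\le C\rho^{-2}$, and we conclude as in Step 6.

Finally, let $\rho=n^{-2/(2+v)}$, $h^d\asymp\rho^v$, $\Lambda=\lambda^2\rho$ and $\theta=\Lambda(\log n)^{-13}$. Take $r=0$ and $2g=\Lambda\sum_Q[x_Q]\phi_Q$, where the sum is over the dyadic cubes of side $h$ in the unit cube. Then $\|g\|_b=o(1)$. Use the type I weights, now with $m(S)$ equal to the first coordinate of $S$, and apply Step 4 with $x_Q'=x_Q-\theta w_Q/(2\Lambda)$.

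The two covariance matrices are diagonal, and the logarithms of their $i$th entries differ by $\frac\theta2\{m_i-\sum_Qw_Q\phi_Q(Z_i)\}$. This difference is always $O(\Lambda)$, and it is zero unless another point lies within $3h$ of $Z_i$. Again $n^2h^d\le C\rho^{-2}$, and the same conclusion follows. ∎

### Proof of Theorem 3.2

We may assume $a,b\le1$. Write $\rho=\rho_n$.

**Number of tuples.** Fix $\nu$ and a kind of tuple. Let $W$ be the number of admissible tuples, and let $W'$ be the number of ordered pairs of them, possibly equal, that share an observation.

We first show that $EW'\le C\,EW$. Condition on one admissible tuple. For pairs and triples, every new point of an overlapping tuple lies within $Cn^{-1/d}$ of it, so the expected number of overlapping tuples is bounded. For quadruples, a new partner of an existing point contributes a factor $Cn\rho^u$, and a new pair contributes $Cn^2\rho^{u+\bar v}$. Both factors are bounded, because $\rho=n^{-4/(2+2u+\bar v)}$ and $2\le\bar v<u$.

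Disjoint tuples are independent, so $\mathrm{Var}(W)\le EW'$. By Turán's theorem, there is a disjoint family of at least $W^2/W'$ tuples. Any maximal family therefore has size $N_\nu\ge W^2/(4W')$. Splitting according to whether $W\ge EW/2$, and using Chebyshev's inequality, we obtain

$$E(N_\nu\vee1)^{-1}\le C/EW. \tag{A.8}$$

By (C3), $EW\ge c\delta_n^{-2}$ for pairs, and $EW\ge cn^4\rho^{2u+\bar v}=c\rho^{-2}$ for quadruples. For triples, $EW$ is at least $cn^3$ times the area of

$$\{(x,y):0\le x\le\rho^v,\ x\le y\le1/n,\ xy\le\rho^{2u}\}.$$

In regimes 1 and 5 this set contains $[0,(n\rho)^{-2}/2]\times[1/(2n),1/n]$. In regime 4 it contains all points with

$$n\rho^{2u}\le x\le\min(\rho^v,\rho^u/2),\qquad\rho^{2u}/(2x)\le y\le\rho^{2u}/x.$$

The ratio of the endpoints for $x$ grows polynomially in $n$, because $u>2$ and $v<(4u-2)/3$. So the area is at least $c\rho^{2u}\log n$. In all three regimes, $EW\ge c\rho^{-2}$.

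**The location coefficient.** At $t=\alpha$, each average defining $\hat\alpha$ has conditional bias $O((n\delta_n)^{-1/u})=O(\delta_n)$ and conditional variance $O(N_\nu^{-1})$. By (2.1) and (A.8), the error $\Delta=\|\hat\alpha-\alpha\|$ satisfies $E\Delta^2\le C\delta_n^2$.

**The dispersion coefficient.** Condition on the first half of the sample and on all covariates. The statistics $A$ and $A'$ have bounded second moments. Their means are

$$e^{2g(Z_1)}G(\beta)+O(b_n)\quad\text{and}\quad e^{2g(Z_1)}G'(\beta)+O(b_n),$$

where $b_n=\rho+\Delta^2$ for quadruples and $b_n=\rho+\Delta^2+\Delta n^{-1/(2u)}$ for triples. This follows from (C1) and the distance restrictions in Section 2.3.

We have $\delta_n^2\le C\rho$ in all regimes. In the regimes that use triples we also have $\delta_nn^{-1/(2u)}\le C\rho$, since $1/(1+u)+1/(2u)>3/(2+2u)$. Thus $Eb_n\le C\rho$.

Define

$$\bar\Psi_\nu(t)=\mathrm{ave}_\nu\Big[e^{2g(Z_1)}\Big\{\frac{G(\beta)}{G(t)}-\frac{G'(\beta)}{G'(t)}\Big\}\Big].$$

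By the mean value theorem, $\log\{G(\beta)/G(t)\}=2(\beta-t)^Ts$ for some $s\in O_\nu$. The same holds for $G'$ with some $s'\in O_0$. Hence (2.1) gives $\max_\nu|\bar\Psi_\nu(t)|\ge c\|t-\beta\|$ on $\Theta$. Since $\bar\Psi_\nu(\beta)=0$, it follows that

$$\|\hat\beta-\beta\|\le C\max_\nu\sup_\Theta|\Psi_\nu-\bar\Psi_\nu|.$$

The tuples are disjoint, so $\Psi_\nu$ and its derivatives of order at most $\ell$ have conditional variance at most $C/N_\nu$. Sobolev's inequality bounds the supremum of a function on $\Theta$ by a constant times the sum of the $L_2$-norms of these derivatives. The conditional expectation of the last display is therefore at most $C(b_n+\sum_\nu N_\nu^{-1/2})$.

Now (A.8), which also controls the probability of an empty family, gives $E\|\hat\beta-\beta\|\le C\rho$. The last assertion of the theorem follows from Theorem 3.1 and Table 1. ∎

### Proof of Theorem 3.3

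**Upper bounds.** First replace $\hat\alpha$ by $\alpha$. By (2.3), $\hat T$ is then unbiased, with variance $O(n^{-1})$. The $U$-statistic $\hat\sigma^2$ has bias $O(N^{-2a/d})=O(\eta_n)$, and by Hoeffding's decomposition its variance is $O(n^{-1}+N/n^2)=O(\eta_n^2)$. No smoothness of $g$ is used.

Both statistics are quadratic polynomials in $\hat\alpha-\alpha$ whose coefficients have bounded second moments. Moreover, $\hat\alpha$ is bounded and $E\|\hat\alpha-\alpha\|^2\le C/n$. Restoring $\hat\alpha$ thus changes them by $O(n^{-1/2})$ in mean. The value $W$ of (2.4) at the true parameter therefore satisfies $EW\le C$, and

$$\|T(\tilde\xi,\tilde\beta)-T(\xi,\beta)\|\le2Wn^{-1/2},\qquad|\bar\sigma^2(\tilde\xi,\tilde\beta)-\bar\sigma^2(\xi,\beta)|\le2W\eta_n.$$

The first block of $T$ is $\bar\sigma^2F(\beta)$, where $F(\beta)=E(Se^{2\beta^TS})/Ee^{2\beta^TS}-ES$. We have $F(0)=0$. The Jacobian of $F$ is twice a tilted covariance matrix of $S$, so its eigenvalues are bounded above and away from zero on $\Theta$. It follows that

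$$\|\tilde\beta-\beta\|\le CW(n^{-1/2}+\|\beta\|\eta_n). \tag{A.9}$$

This proves the upper bound in (ii).

In case (i), integration by parts shows that the other blocks of $T$ are $T_1=2A\beta$ and $T_2=4A\beta\beta^T$, where $A=\xi\int\varphi(s)e^{2\beta^Ts}ds\ge c$. Write $\tilde T_1,\tilde T_2$ for their values at $(\tilde\xi,\tilde\beta)$. Then

$$(T_2-\tilde T_2)-2\tilde\beta(T_1-\tilde T_1)^T=4A(\beta-\tilde\beta)\beta^T.$$

Hence $\|\beta\|\,\|\tilde\beta-\beta\|\le CWn^{-1/2}$. Together with (A.9), this gives

$$E\|\tilde\beta-\beta\|\le C\big[n^{-1/2}+\min\{\|\beta\|\eta_n,\ n^{-1/2}/\|\beta\|\}\big]\le Cn^{-1/4}\eta_n^{1/2},$$

which contains all the upper bounds in (i).

**Lower bounds.** The bound $cn^{-1/2}$ follows from (A.1), with $r=g=0$ and two values of $\beta$ in the relevant class. This suffices if $u\le2$, so let $u>2$.

Choose a power of two $h$ with $h^d\asymp\eta_n^u$. Then $nh^d\le C$ and $n^2h^d\eta_n^2\le C$. For $0<\Delta\le c_2\eta_n$, with $c_2$ small, let

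$$r=\Delta^{1/2}\sum_Q\zeta_Q\chi_Q,$$

where the sum is over dyadic cubes of side $h$. Following the moment matching method of Wang et al. (2008) and Shen et al. (2020), take the $\zeta_Q$ independent and bounded, with the same first $2k_0-1$ moments as $N(0,1)$. Gauss–Hermite quadrature provides such a law. Fix $k_0$ so that $n\eta_n^{k_0}\to0$. For small $c_2$ we then have $\|r\|_a\le L$.

In the models below the errors are Gaussian, with variances bounded away from zero. Replacing all the $\zeta_Q$ by standard normal variables then changes the law of the sample by $o(1)$ in total variation. To see this, replace them one at a time, conditionally on the design and on the other coefficients. After standardization, $\zeta_Q$ shifts a standard normal vector along a fixed vector of length at most $C(\Delta N_Q)^{1/2}$, where $N_Q$ is the number of points in $3Q$. Taylor expansion of the normal density in $L_1$ bounds the cost of this replacement by $C(\Delta N_Q)^{k_0}$. Since $\sum_QEN_Q^{k_0}\le Cn$, the total cost tends to zero.

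With normal coefficients, $r$ is a Gaussian field of constant variance $\Delta$, whose covariance vanishes at distances greater than $3h$.

For (i), let $\Delta=c_2\min(\eta_n,n^{-1/2}M^{-2})$, and compare the following two models.

* In the first, $r=g=0$ and $\beta=(M,0,\dots,0)^T$.
* In the second, $r$ is as above, $e^{2g}=1-\Delta$ and $\beta=(M/(1-\Delta),0,\dots,0)^T$.

Let $x$ be $2M$ times the first coordinate of $S_i$. The $i$th diagonal entries of the two covariance matrices differ by

$$\Delta+(1-\Delta)e^{x/(1-\Delta)}-e^x=O(\Delta M^2),$$

because the constant and linear terms in $x$ cancel. The expected squared Frobenius norm of the difference is thus at most

$$C(n\Delta^2M^4+n^2h^d\Delta^2)\le Cc_2^2.$$

For small $c_2$, (A.1) and Le Cam's method give the lower bound $cM\Delta$, as required. The choice $M=n^{-1/4}\eta_n^{-1/2}$ gives the bound over $\mathcal P_0$.

For (ii), suppose that the first coordinate of $S$ takes the values $s_-<s_+$, and let $\Delta=c_2\eta_n$. In the first model take $r=g=0$ and $\beta=(1,0,\dots,0)^T$. In the second take $r$ as above, a constant $g$, and $\beta=(\beta_1,0,\dots,0)^T$, where

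$$e^{2g+2\beta_1s_\pm}=e^{2s_\pm}-\Delta.$$

Then $g=O(\Delta)$ and $\beta_1-1\asymp\Delta$. The diagonals of the two covariance matrices agree exactly, and the off-diagonal entries are bounded as before. This gives the lower bound $c\eta_n$. ∎
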